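\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lip}{\textup{Lip}}
\newcommand{\var}{\textup{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\bf A short proof of the variance inequality\\
for interval maps\\ with an indifferent fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $T$ be a map of the unit interval which equals $x+2^\alpha x^{1+\alpha}$ on $[0,1/2[$, and whose second branch is onto, expanding, and has bounded second derivative. For $0\le\alpha<1/2$ we show that, under the absolutely continuous invariant probability measure, the variance of a componentwise Lipschitz function of $x,Tx,\ldots,T^{n-1}x$ is at most a constant times the sum of the squares of its Lipschitz constants. This is due to Chazottes, Collet, Redig and Verbitskiy for $\alpha<4-\sqrt{15}$, and to Chazottes and Gou\"ezel for $\alpha<1/2$. Our contribution is a short, elementary and self-contained proof. It needs no tower, no renewal theory and no coupling of orbits, and it quotes no result on decay of correlations.

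\bigskip

\noindent{\bf key-words}: variance, Devroye inequality, componentwise Lipschitz observable, intermittency, martingale, loss of memory.
\end{abstract}

\tableofcontents

\section{Introduction}

A concentration inequality bounds the fluctuations of a function of many random variables in terms of its sensitivity to each of them; see \cite{ledoux} for the general theory. Such a bound holds for every sample size and does not require a formula for the function. This makes it useful in dynamics, where many quantities computed from an orbit segment are not Birkhoff sums and escape the usual limit theorems. The points of an orbit are far from independent, however, and the mixing of the map has to make up for this.

Collet, Mart\'{\i}nez and Schmitt \cite{cms} proved a Gaussian bound for uniformly expanding interval maps. Chazottes, Collet and Schmitt \cite{ccs1} then obtained a bound on the variance, known as the Devroye inequality, for Young towers with exponential tails, and they drew its statistical consequences in \cite{ccs2}. Maps with an indifferent fixed point, which behave like $x+2^\alpha x^{1+\alpha}$ near $0$, mix only at a polynomial rate. Chazottes, Collet, Redig and Verbitskiy \cite[Theorem 3.1]{ccrv} established the variance inequality for them when $\alpha<4-\sqrt{15}$, by combining Kantorovich--Rubinstein duality with the estimates of Hu \cite{hu}.

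Much more is known today. Chazottes and Gou\"ezel \cite{cg} used Young towers and operator renewal theory to reach all $\alpha<1/2$ and all moments of order less than $2/\alpha-2$. Gou\"ezel and Melbourne \cite{gm} treated the critical moment and found the appropriate bounds for $1/2\le\alpha<1$. Like \cite{ccrv}, these papers condition on the future of the orbit. The transfer operator then acts on functions built from the observable, whose regularity has to be controlled. The work closest to ours is that of Korepanov and Lepp\"anen \cite{kl}, which also covers nonstationary compositions of maps. They condition on the past itinerary, up to a return to the expanding region. To bound the resulting martingale, they decompose measures into pieces that become uniform at a random time, estimate the tail of this time, and assemble the pieces into a coupling of orbits. A separate analysis handles the quadratic variation.

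The purpose of this paper is to give a short proof of the variance inequality for the maps of \cite{ccrv}, in the range $0\le\alpha<1/2$ (Theorem \ref{main}). We keep from \cite{kl} the idea of revealing the itinerary one excursion at a time. Two observations replace the rest.

The first concerns the martingale. We compare each conditional expectation with the value obtained by restarting the orbit from the invariant measure, as Rio \cite{rio} does at deterministic times for weakly dependent sequences. If the future variables are erased \emph{in chronological order}, the observable enters this comparison only through bounded test functions. The error is then bounded by a deterministic convolution of the Lipschitz constants, whatever the lengths of the excursions, and the quadratic variation is estimated orbit by orbit by the Cauchy--Schwarz inequality. (Variables are also erased one at a time in \cite{ccrv,cg}, in the opposite order.)

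The second concerns mixing. We need no rate, only the summability of a sequence $(\gamma_m)$ of $L^1$ distances. This sequence satisfies a single linear inequality, namely \eqref{recursion}, whose sum over $m$ telescopes. To derive it we use two familiar devices: an invariant class of densities, in the spirit of \cite{lsv,hu,kl}, and the subtraction of a constant from a log-Lipschitz density, as in \cite{young,kkm,kl}. Here the subtraction is performed once and is not iterated.

The same proof gives the moments of order less than $2/\alpha-2$ if one quotes Burkholder's inequality. We do not recover the results of \cite{cg,gm,kl} on general towers, on the critical moment, on $\alpha\ge1/2$ or on nonstationary systems.

Section \ref{defs} describes the maps and states the dynamical estimates that we use. The inequality is stated in Section \ref{statement}, illustrated in Section \ref{applications}, and proved, together with these estimates, in Section \ref{proofs}. An appendix extends the proof to maps with finitely many onto branches.

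\section{The map and its properties}\label{defs}

\subsection{The map and its cylinders}

Throughout, $0\le\alpha<1/2$ and $T:[0,1]\to[0,1]$ satisfies
$$
T(x)=x+2^\alpha x^{1+\alpha}\qquad\text{for } x\in[0,1/2[ .
$$
On $Y=[1/2,1]$ the map is twice differentiable, $|T'|>1$, $T''$ is bounded, and $T(Y)=[0,1]$. This branch may be increasing or decreasing. These are the maps of \cite{ccrv}, where the condition $T(Y)=[0,1]$ is implicit in the description of the Markov partition and of the invariant density. We put
$$
\lambda=\max_Y\frac1{|T'|}<1,\qquad B=\sup_Y\frac{|T''|}{|T'|}\,.
$$
We discard the countably many points whose orbit meets $\{0,1/2,1\}$.

Let $g_0:[0,1]\to[0,1/2]$ and $g_1:[0,1]\to Y$ be the inverse branches, and let $x_k=g_0^k(1)$. Thus $x<x_k$ if and only if none of $x,Tx,\ldots,T^{k-1}x$ lies in $Y$. The \emph{cylinder} of order $k$ with word $w_0\cdots w_{k-1}\in\{0,1\}^k$ is the interval $g_{w_0}\circ\cdots\circ g_{w_{k-1}}([0,1])$. Let $d_k$ be the largest length of a cylinder of order $k$, with $d_0=1$, and let
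$$
t_k=\sum_{m\ge k}d_m,\qquad\text{so that}\qquad x_k\le d_k\le t_k .
$$

\begin{lemma}\label{lengths}
One has $d_k=O(k^{-1/\alpha})$ if $0<\alpha<1/2$, and $d_k$ decays geometrically if $\alpha=0$. In both cases $\sum_k t_k<\infty$.
\end{lemma}

\begin{proof}
With $c=\min(1,(\lambda^{-1}-1)/2)$, we have $|T'(y)|\ge1+c(1+\alpha)y^\alpha$ on both branches. A cylinder $J$ of order $k+1$ is mapped onto a cylinder of order $k$, of length $\int_J|T'|\ge|J|+c|J|^{1+\alpha}$. Hence $d_k\ge d_{k+1}(1+c\,d_{k+1}^\alpha)$, which settles the case $\alpha=0$. If $\alpha>0$, convexity gives $(1+cu)^{-\alpha}\le1-c'u$ for $u\in[0,1]$, where $c'=1-(1+c)^{-\alpha}>0$. So $d_k^{-\alpha}\le d_{k+1}^{-\alpha}-c'$, and $d_k\le(1+c'k)^{-1/\alpha}$. Finally, $\sum_kt_k=\sum_m(m+1)d_m$ is finite because $1/\alpha>2$.
\end{proof}

\subsection{The invariant measure and decay of correlations}

The transfer operator with respect to Lebesgue measure is
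$$
P=P_0+P_1,\qquad P_if=|g_i'|\;f\circ g_i .
$$
It satisfies $\int (G\circ T)\,f\,dx=\int G\,Pf\,dx$ for every bounded measurable $G$, and it does not increase the norm $\|\cdot\|_1$ of $L^1(dx)$.

\begin{proposition}\label{mixing}
The map $T$ has a unique absolutely continuous invariant probability measure $d\mu=h\,dx$, and $h>0$. There are a constant $C_0$ and a summable sequence $(\gamma_m)_{m\ge0}$ with the following properties.
\begin{itemize}
\item[(i)] $\mu([0,x_k])\le C_0t_k$ for all $k\ge0$.
\item[(ii)] Let $J$ be a cylinder of order $k\ge1$ whose word ends with $1$, and let $f_J=P^k(h\one_J)/\mu(J)$ be the density of $T^kx$ under $\mu(\,\cdot\,|J)$. Then
$$
\|P^m(f_J-h)\|_1\le\gamma_m\qquad\text{for all } m\ge0 .
$$
\end{itemize}
\end{proposition}

Estimates of this kind are known, with sharp rates \cite{young,hu,kl}. We prove the proposition from scratch in Subsection \ref{estimates}.

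\section{Variance inequality}\label{statement}

Given $K:[0,1]^n\to\R$, with variables $z_0,\ldots,z_{n-1}$, let $\lip_j(K)$ be the smallest constant such that
$$
|K(z)-K(\hat z)|\le\lip_j(K)\,|z_j-\hat z_j|
$$
whenever $z$ and $\hat z$ differ only in the coordinate $j$. One calls $K$ \emph{componentwise Lipschitz} when these $n$ constants are finite.

\begin{theorem}\label{main}
Let $T$ be as in Section \ref{defs}, with $0\le\alpha<1/2$. There is a constant $D$, depending only on $\alpha$, $\lambda$ and $B$, such that for every $n\ge1$ and every componentwise Lipschitz $K:[0,1]^n\to\R$, the function $F(x)=K(x,Tx,\ldots,T^{n-1}x)$ satisfies
\begin{equation}\label{devroye}
\int\Big(F-\int F\,d\mu\Big)^2d\mu\le D\sum_{j=0}^{n-1}\lip_j(K)^2 .
\end{equation}
\end{theorem}

Since $4-\sqrt{15}<1/2$, this contains \cite[Theorem 3.1]{ccrv}. Chebyshev's inequality turns it into a bound on deviations.

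\begin{corollary}\label{deviation}
In the setting of Theorem \ref{main}, for every $s>0$,
$$
\mu\Big(\Big|F-\int F\,d\mu\Big|\ge s\Big)\le\frac{D}{s^2}\sum_{j=0}^{n-1}\lip_j(K)^2 .
$$
\end{corollary}

\begin{remark}
The range of $\alpha$ cannot be enlarged. For $1/2\le\alpha<1$ and the right branch $2x-1$, some Lipschitz observables have centered Birkhoff sums with a nondegenerate limit law at the scale $\sqrt{n\log n}$ (if $\alpha=1/2$) or $n^\alpha$ (if $\alpha>1/2$), see \cite{gouezel}. Their variance is therefore not $O(n)$.
\end{remark}

\section{Some applications}\label{applications}

We recall two standard uses of \eqref{devroye}, under the assumptions of Theorem \ref{main}. Further and finer applications are found in \cite{ccs2,ccrv,cg}.

\subsection{Empirical measure}

The Kantorovich distance from $\mu$ to the empirical measure of an orbit segment is
$$
\kappa_n(x)=\sup_v\Big(\frac1n\sum_{j=0}^{n-1}v(T^jx)-\int v\,d\mu\Big),
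$$
where $v$ runs over the $1$-Lipschitz functions. It comes from a function $K$ with $\lip_j(K)\le1/n$. Hence $\mu(|\kappa_n-\int\kappa_n\,d\mu|\ge s)\le D/(ns^2)$ for all $s>0$.

\subsection{Shadowing}

Let $\mu(U)>0$. The quantity $Z_U(x)=\frac1n\inf_{y\in U}\sum_{j=0}^{n-1}|T^jx-T^jy|$ tells how closely an orbit issued from $U$ can follow that of $x$. Again $\lip_j(K)\le1/n$. As $Z_U$ vanishes on $U$, \eqref{devroye} gives $\mu(U)(\int Z_U\,d\mu)^2\le D/n$. By Corollary \ref{deviation}, for all $s>0$,
$$
\mu\bigg(Z_U\ge s+\sqrt{\frac{D}{n\,\mu(U)}}\,\bigg)\le\frac{D}{ns^2}\,.
$$

\section{Proof of Theorem \ref{main}}\label{proofs}

We work on the probability space $([0,1],\mu)$, with expectation $\E$, and write $X_j(x)=T^jx$. We regard $K$ as a function of an infinite sequence $z_0,z_1,\ldots$ which ignores all terms after $z_{n-1}$. We set $L_j=\lip_j(K)$ for $0\le j<n$, and $L_j=0$ for all other $j\in\mathbb Z$.

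\subsection{First telescoping}

Cut the orbit just after each visit to $Y$:
$$
\tau_0=0,\qquad\tau_{i+1}=1+\min\{j\ge\tau_i:X_j\in Y\}.
$$
These times are finite because $x_k\to0$. Let $\F_i$ be the sigma-field generated by the list of branches used at the times $0,\ldots,\tau_i-1$. Then $\F_0$ is trivial. For $i\ge1$, the atom of $\F_i$ containing $x$ is a cylinder of order $\tau_i(x)$ whose word ends with $1$. These atoms have length at most $d_i$, so the martingale
$$
M_i=\E(F\,|\,\F_i)
$$
converges to $F$ in $L^2$. Thus $F-\E F=\sum_{i\ge0}(M_{i+1}-M_i)$ and, the increments being orthogonal,
\begin{equation}\label{orthogonality}
\var(F)=\E\sum_{i\ge0}(M_{i+1}-M_i)^2 .
\end{equation}

\subsection{Second telescoping}

We compare $M_i$ with the average of $K$ over orbits restarted from $\mu$. For $k\ge0$ define
$$
A_k=\int K(X_0,\ldots,X_{k-1},y,Ty,T^2y,\ldots)\,d\mu(y).
$$
Since $\mu$ is invariant, $A_{k+1}=\int K(X_0,\ldots,X_{k-1},X_k,Ty,T^2y,\ldots)\,d\mu(y)$. The two integrands differ in one variable only, so
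\begin{equation}\label{step}
|A_{k+1}-A_k|\le L_k .
\end{equation}

\begin{lemma}\label{key}
For every $i\ge0$ one has $|M_i-A_{\tau_i}|\le e_{\tau_i}$, where
$$
e_k=\sum_{m\ge1}d_mL_{k-m}+\sum_{m\ge0}\gamma_mL_{k+m}.
$$
\end{lemma}

\begin{proof}
We have $M_0=\E F=A_0$, so let $i\ge1$. Fix $x$, let $k=\tau_i(x)$, and let $J$ be the atom of $\F_i$ containing $x$. Put $z=(x,Tx,\ldots,T^{k-1}x)$ and
$$
H_m(y)=K(z,\underbrace{0,\ldots,0}_{m},y,Ty,T^2y,\ldots),\qquad m\ge0 .
$$
Note that $A_k(x)=\int H_0\,h\,dy$.

If $x'\in J$ and $1\le m\le k$, then $T^{k-m}x$ and $T^{k-m}x'$ lie in the same cylinder of order $m$. Hence $|F(x')-H_0(T^kx')|\le\sum_{m\ge1}d_mL_{k-m}$. Averaging over $x'$ with respect to $\mu(\,\cdot\,|J)$, we get
$$
\Big|M_i(x)-\int H_0\,f_J\,dy\Big|\le\sum_{m\ge1}d_mL_{k-m}.
$$

It remains to replace $f_J$ by $h$. The arguments of $K$ in $H_m(y)$ and in $H_{m+1}(Ty)$ differ only in the coordinate $k+m$. So $G_m=H_m-H_{m+1}\circ T$ satisfies $|G_m|\le L_{k+m}$. Moreover
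$$
H_0=\sum_{m=0}^{n-1}G_m\circ T^m+H_n\circ T^n ,
$$
and $H_n$ is constant. As $\int(f_J-h)\,dy=0$, Proposition \ref{mixing}(ii) gives
$$
\Big|\int H_0\,(f_J-h)\,dy\Big|=\Big|\sum_{m=0}^{n-1}\int G_m\,P^m(f_J-h)\,dy\Big|\le\sum_{m\ge0}\gamma_mL_{k+m}.
$$
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Distortion and correlation estimates}\label{estimates}

This subsection proves Proposition \ref{mixing}. It relies only on Lemma \ref{lengths}.

Fix $b\ge3$ so large that $\lambda(b+1+B)\le b$. A positive, locally Lipschitz function $f$ on $]0,1]$ will be called \emph{regular} if $|f'|\le bf$ almost everywhere, and \emph{admissible} if
\begin{equation}\label{admissible}
|f'(x)|\le b\,\max\Big(1,\frac1{2x}\Big)f(x)\qquad\text{almost everywhere.}
\end{equation}
Each property is preserved by sums and by positive multiples. Let $\Cc$ be the set of admissible probability densities such that
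\begin{equation}\label{tail}
\int_0^{x_k}f\,dx\le e^b\,t_k\qquad\text{for all }k\ge0 .
\end{equation}
A regular function satisfies $f\le e^b\int_0^1 f\,dx$. Since $x_k\le t_k$, every regular probability density belongs to $\Cc$.

\begin{lemma}\label{distortion}
\textup{(a)} If $f$ is admissible, so is $P_0f$.

\textup{(b)} If $f$ is positive and Lipschitz on $Y$, with $|f'|\le(b+1)f$ there, then $P_1f$ is regular. This applies in particular to every admissible $f$.

\textup{(c)} $P\,\Cc\subset\Cc$.
\end{lemma}

\begin{proof}
With $y=g_i(x)$ we have $P_if(x)=f(y)/|T'(y)|$, so that
\begin{equation}\label{chain}
|(\log P_if)'(x)|\le\frac1{|T'(y)|}\bigg(\frac{|f'(y)|}{f(y)}+\frac{|T''(y)|}{|T'(y)|}\bigg).
\end{equation}
In case (b) the right side is at most $\lambda(b+1+B)\le b$.

In case (a) put $u=(2y)^\alpha$. Then $x=y(1+u)$, $T'(y)=1+(1+\alpha)u$ and $yT''(y)=(1+\alpha)\alpha u$. Since $1+\alpha\le b/2$,
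\begin{equation}\label{neutral}
\frac b2+\frac{yT''(y)}{T'(y)}\le\frac b2\Big(1+\frac{\alpha u}{1+u}\Big)=\frac b2\,\frac{yT'(y)}{x}\,.
\end{equation}
Divide by $yT'(y)$. As $|f'(y)|/f(y)\le b/(2y)$, the right side of \eqref{chain} is at most $b/(2x)$.

For (c), let $f\in\Cc$. By (a) and (b), $Pf$ is an admissible probability density and $P_1f\le e^b$. Therefore
$$
\int_0^{x_k}Pf\,dx=\int_0^{x_{k+1}}f\,dx+\int_0^{x_k}P_1f\,dx\le e^b\,t_{k+1}+e^b\,d_k=e^b\,t_k ,
$$
which is \eqref{tail}.
\end{proof}

All the densities in $\Cc$ have a common part, and what is left comes back to $\Cc$ piece by piece.

\begin{lemma}\label{splitting}
There is $\eps\in\,]0,1[$ such that, with $\theta=\eps|Y|$, every $f\in\Cc$ can be written as
$$
f=\eps\one_Y+(1-\theta)\sum_{r\ge0}p_rf_r .
$$
Here each $f_r$ is a probability density with $P^{r+1}f_r\in\Cc$, and $(p_r)$ is a probability vector with $(1-\theta)\sum_{r\ge k}p_r\le e^b\,t_k$ for all $k\ge0$.
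\end{lemma}

\begin{proof}
Choose $k_0\ge1$ with $e^b\,t_{k_0}\le1/2$. By \eqref{tail}, $f\ge1/2$ at some point of $[x_{k_0},1]$. By \eqref{admissible}, $f\ge c_0:=\frac12\exp(-b/x_{k_0})$ on the whole of this interval, which contains $Y$. Let $\eps=c_0/(b+1)$ and $\varphi=f-\eps\one_Y$. Then $\varphi$ is positive, its integral is $1-\theta$, and on $Y$ we have $|\varphi'|\le bf\le(b+1)\varphi$.

Let $I_r=\,]x_{r+1},x_r]$, and define $p_r$ and the probability density $f_r$ by $\varphi\one_{I_r}=(1-\theta)p_rf_r$. The bound on $(p_r)$ follows from $\varphi\le f$ and \eqref{tail}. The interval $I_r$ is the cylinder with word $0^r1$, so $P^{r+1}(\varphi\one_{I_r})$ equals $P_1\varphi$ if $r=0$, and $P_1P_0^rf$ if $r\ge1$. These functions are regular by Lemma \ref{distortion}. Hence $P^{r+1}f_r\in\Cc$.
\end{proof}

We now define, for $m\ge0$,
$$
\gamma_m=\sup_{f,\tilde f\in\Cc}\|P^m(f-\tilde f)\|_1 .
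$$

\begin{lemma}\label{summable}
One has $\sum_{m\ge0}\gamma_m\le4e^b\,\theta^{-1}\sum_{k\ge0}t_k<\infty$.
\end{lemma}

\begin{proof}
Set $\gamma_m=2$ for $m<0$, so that $(\gamma_m)_{m\in\mathbb Z}$ is nonincreasing. Apply Lemma \ref{splitting} to $f,\tilde f\in\Cc$. The common part cancels, leaving
$$
f-\tilde f=\sum_{r,s\ge0}(1-\theta)\,p_r\tilde p_s\,(f_r-\tilde f_s).
$$
If $q=\max(r,s)$, both $P^{q+1}f_r$ and $P^{q+1}\tilde f_s$ belong to $\Cc$, by Lemma \ref{distortion}(c). Hence, for every $m\ge0$,
$$
\|P^m(f_r-\tilde f_s)\|_1\le\gamma_{m-q-1}=\gamma_m+\sum_{k=0}^{q}(\gamma_{m-k-1}-\gamma_{m-k}).
$$
The weights $(1-\theta)p_r\tilde p_s$ add up to $1-\theta$, and those with $\max(r,s)\ge k$ add up to at most $2e^b\,t_k$. Summing over $r,s$ and taking the supremum over $f,\tilde f$, we obtain
\begin{equation}\label{recursion}
\gamma_m\le(1-\theta)\gamma_m+2e^b\sum_{k\ge0}t_k\,(\gamma_{m-k-1}-\gamma_{m-k}).
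\end{equation}
Move $(1-\theta)\gamma_m$ to the left and sum over $m\ge0$. For each $k$, the differences $\gamma_{m-k-1}-\gamma_{m-k}$ are nonnegative and their sum over $m$ is at most $2$. This gives the stated bound, which is finite by Lemma \ref{lengths}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mixing}]
The constant $1$ lies in $\Cc$, hence so does each $P^m1$, and $\|P^{m+1}1-P^m1\|_1\le\gamma_m$. So $P^m1$ converges in $L^1$ to a probability density $h=Ph$, which satisfies \eqref{tail}. This is (i), with $C_0=e^b$. A subsequence converges almost everywhere. Along it, the functions $\log P^m1$, which are locally equi-Lipschitz on $]0,1]$, converge locally uniformly. The integrated form of \eqref{admissible} passes to the limit, and therefore $h\in\Cc$. In particular $h>0$.

A Lipschitz function $f$ is the difference of the regular functions $f+a$ and $a$, for a large constant $a$. So $P^mf\to h\int f\,dx$ in $L^1$. By density this holds for all $f\in L^1$, which proves uniqueness.

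If the cylinder $J$ has word $w_0\cdots w_{k-1}$ with $w_{k-1}=1$, then
$$
f_J=\frac1{\mu(J)}\,P_{w_{k-1}}\cdots P_{w_0}h
$$
is regular, by Lemma \ref{distortion}. Thus $f_J\in\Cc$, and (ii) follows from the definition of $\gamma_m$.
\end{proof}

\subsection{End of the proof}

By \eqref{step} and Lemma \ref{key},
$$
|M_{i+1}-M_i|\le e_{\tau_i}+e_{\tau_{i+1}}+\sum_{\tau_i\le j<\tau_{i+1}}L_j .
$$
For $j\ge0$, let $\ell_j=\tau_{i+1}-\tau_i$ be the length of the block $[\tau_i,\tau_{i+1}[$ which contains $j$. Square the last inequality, apply Cauchy--Schwarz, and sum over $i$. Since the $\tau_i$ are distinct,
\begin{equation}\label{square}
\sum_{i\ge0}(M_{i+1}-M_i)^2\le6\sum_{k\ge0}e_k^2+3\sum_{j\ge0}\ell_jL_j^2\le\sum_{j\ge0}(6C_1^2+3\ell_j)L_j^2 ,
\end{equation}
where $C_1=\sum_{m\ge1}d_m+\sum_{m\ge0}\gamma_m$. The second step is the triangle inequality in $\ell^2(\mathbb Z)$, applied to the definition of $(e_k)$.

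During a block, the orbit is in $Y$ only at the last time. So if $\ell_j\ge2r$, it avoids $Y$ either at the $r$ times preceding $j$, or at the $r$ times starting from $j$. In the first case $j\ge r$ and $X_{j-r}<x_r$, and in the second $X_j<x_r$. By the invariance of $\mu$ and Proposition \ref{mixing}(i),
\begin{equation}\label{blocks}
\mu(\ell_j\ge2r)\le2C_0t_r\qquad\text{for all } j,r\ge0 .
\end{equation}
Hence $\E\ell_j\le4C_0\sum_{r\ge0}t_r$. Taking expectations in \eqref{square} and using \eqref{orthogonality}, we obtain \eqref{devroye} with
$$
D=6C_1^2+12C_0\sum_{r\ge0}t_r .
$$
All the quantities in this formula have been bounded in terms of $\alpha$, $\lambda$ and $B$. Theorem \ref{main} is proved. \qed

\begin{remark}
Let $2\le p<2/\alpha-2$, any finite $p\ge2$ being allowed if $\alpha=0$. By \eqref{blocks} and Lemma \ref{lengths}, the $\ell_j$ are bounded in $L^{p/2}(\mu)$. Burkholder's inequality \cite{burkholder} states that
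$$
\|F-\E F\|_{L^p(\mu)}^2\le c_p\Big\|\sum_{i\ge0}(M_{i+1}-M_i)^2\Big\|_{L^{p/2}(\mu)},
$$
with $c_p$ depending only on $p$. So \eqref{square} and Minkowski's inequality give $\|F-\E F\|_{L^p(\mu)}^2\le D_p\sum_jL_j^2$, with $D_p$ independent of $n$ and $K$. This is the moment bound of \cite[Theorem 4.1]{cg} for the present maps.
\end{remark}

\section*{Appendix}

It is noted in \cite{ccrv} that the inequality extends to maps of the type studied by Hu \cite{hu}. Our proof extends as well. Suppose that $[0,1]$ is divided into $N+1\ge2$ intervals, and that on the closure of each of them $T$ extends to a $C^1$ diffeomorphism onto $[0,1]$. Suppose that $T(0)=0$, $T'(0)=1$, and $|T'|>1$ at every other point of each closed branch. Suppose finally that each branch is twice differentiable away from $0$, that $T''$ is bounded outside every neighborhood of $0$, and that $y^{1-\alpha}T''(y)$ has a finite positive limit as $y\to0$, where $0<\alpha<1/2$. Then \eqref{devroye} holds, with $D$ depending on $T$.

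To see this, number the branches $0,\ldots,N$ from the left, and let $Y=[x_1,1]$ be the union of the last $N$ intervals. We still have $|T'(y)|\ge1+c(1+\alpha)y^\alpha$ for some $c>0$, so Lemma \ref{lengths} holds. Choose $\eta\in\,]0,x_1]$ and $c_1,c_2>0$ such that, for $0<y\le\eta$,
$$
0\le\frac{yT''(y)}{T'(y)}\le c_1y^\alpha,\qquad
\frac{yT'(y)}{T(y)}-1=\frac1{T(y)}\int_0^ysT''(s)\,ds\ge c_2y^\alpha .
$$
Define $\lambda$ and $B$ by suprema over $[\eta,1]$, replace $1/(2x)$ by $\eta/x$ in \eqref{admissible}, and require in addition that $b\eta c_2\ge c_1$. For $y\ge\eta$, the right side of \eqref{chain} is at most $\lambda(b+1+B)\le b$. For $y<\eta$, the two bounds above give
$$
b\eta+\frac{yT''(y)}{T'(y)}\le b\eta\,\frac{yT'(y)}{T(y)},
$$
which takes the place of \eqref{neutral}. This proves Lemma \ref{distortion}(a), and Lemma \ref{distortion}(b) for each of $P_1,\ldots,P_N$. In the proofs of Lemmas \ref{distortion}(c) and \ref{splitting}, read $P_1+\cdots+P_N$ for $P_1$. Elsewhere, read ``ends with a nonzero symbol'' for ``ends with $1$''. The rest of the argument is unchanged.

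\end{document}
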